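\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\def\cI{\mathcal{I}}
\def\tr{{\rm tr}}
\def\EE{\mathbb{E}}
\def\HH{\mathsf{H}}

\title{Degrees of Freedom of Unrolled Neural Networks\\ via Closed Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degrees of freedom (DOF) of a neural denoiser, the expected trace of its Jacobian, enter directly into Stein's estimate of its risk. Mardani et al.\ (2019) state that the DOF of a recurrent network with $T$ iterations and incoherent weights lie within $(1+\epsilon)^T-1-\epsilon T$ of a surrogate built from \textit{path sparsities}. This paper derives that bound by a short count of closed walks on the neurons, with no eigenvalue estimates, matrix norms, or trace inequalities. The statement as printed is false, so it cannot be proved verbatim: it fails for strongly fluctuating sparsity, and also for rows of large norm. We prove an inequality valid for every network in the model. It yields the printed bound, with the same constants, under one side condition that excludes these two failures. When the squared row norms are at most $2$, it suffices that the incoherence be at most $\epsilon/s$, where $s$ bounds the $L^T$ norms of the sparsities. The exponent $3/2$ of the original hypothesis thus drops to $1$. An explicit ReLU network shows that the bound is sharp.
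\end{abstract}

\section{Introduction}

Unrolled networks restore an image by running a fixed number of iterations of a learned algorithm \cite{gregor}. Their statistical behavior has been studied through generalization bounds and convergence rates; see e.g., \cite{schnoor,atchade}. For denoising, Stein's Unbiased Risk Estimator (SURE) offers a more direct route, since it expresses the risk through the residual and the degrees of freedom (DOF) \cite{stein}.

The closest work is that of Mardani, Sun, Papyan, Vasanawala, Pauly, and Donoho \cite{mardani}, whose main theorem approximates the DOF of a recurrent network by an alternating sum of weighted path sparsities. They expand the Jacobian over the $2^T$ paths created by the skip connections, a view of residual networks also found in \cite{veit}. Each path is then estimated with Gershgorin's theorem, a comparison of Frobenius and spectral norms, and a trace inequality for matrix products. We know of no other proof, and of no published correction.

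However, both that estimate and the printed theorem admit counterexamples. The aim here is an argument that is shorter and also complete.

\medskip
\noindent\textbf{Contributions.}~We keep the Jacobian as a product and read its trace as a sum over closed walks on the neurons. Walks that never move give exactly the surrogate. Every other walk moves at least twice, and each move has small weight and must land on an active neuron. Counting these walks gives the bound.

The model, the surrogate, the separation of the Gram matrix into diagonal and off-diagonal parts, and the final binomial sum all come from \cite{mardani}. Writing matrix products as sums over walks is classical, and loops are separated from moves in, e.g., \cite{giscard}. This paper adds:
\begin{itemize}
\item A short, self-contained proof of a DOF bound for arbitrary weights and masks.
\item A corrected form of \cite[Theorem 1]{mardani}, with a hypothesis linear in the sparsity.
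\item ReLU networks showing that a correction is unavoidable and that the bound is sharp.
\end{itemize}

Section 2 recalls the model and the printed claim. Section 3 states the results, Section 4 evaluates them on explicit networks, and Section 5 concludes. The proofs are in the Appendix and do not depend on Section 4.

\medskip
\noindent\textit{Notations.}~We write $(\cdot)^{\HH}$ for the conjugate transpose, $\mathbf 1$ for the all-ones vector, and $W_a$ for row $a$ of $W$. A matrix product $\prod_t M_t$ means $M_T\cdots M_1$. The symbol $\cI=\{i_1<\dots<i_j\}$ denotes a nonempty subset of $\{1,\dots,T\}$.

\section{Preliminaries and Problem Statement}

\subsection{Recurrent denoiser}
Let $y=x+v$ with $\|x\|_2=1$ and $v\sim\mathcal N(0,\sigma^2I_n)$. The network has $\ell$ neurons and a fixed $\ell\times n$ weight matrix $W$. Starting from $x^0=y$, it computes
\[
x^t=(I-W^{\HH}D_tW)\,x^{t-1},\qquad t=1,\dots,T.
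\]
The ReLU mask $D_t$ is diagonal. Its entry $a$ is $1$ if $[Wx^{t-1}]_a>0$, in which case neuron $a$ is \textit{active} at time $t$, and is $0$ otherwise. For almost every $y$ the Jacobian is
\[
J_T=\prod_t(I-W^{\HH}D_tW)=I+\sum_{\cI}(-1)^{|\cI|}J_{\cI},
\qquad J_{\cI}:=(W^{\HH}D_{i_j}W)\cdots(W^{\HH}D_{i_1}W),
\]
and ${\rm DOF}=\EE[\tr(J_T)]$. Our proofs use only that the masks are random diagonal $0/1$ matrices. They therefore allow $x$ to be fixed or random, and $W$ to be real or complex.

\subsection{Path sparsity and the printed claim}
Let $G:=WW^{\HH}$, and let $B$ be its diagonal part, with entries $b_a=\|W_a\|_2^2$. The incoherence, the sparsities, their means, and the weighted path sparsities are
\[
\mu_W:=\max_{a\ne a'}|G_{aa'}|,\qquad s_t:=\tr(D_t),\qquad \rho_t:=\EE[s_t],\qquad
p_{\cI}:=\EE[\tr(D_{\cI}B^{|\cI|})],
\]
where $D_{\cI}:=D_{i_j}\cdots D_{i_1}$. The quantity to be bounded is
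\[
\Delta:=\EE[\tr(J_T)]-n-\sum_{\cI}(-1)^{|\cI|}p_{\cI}.
\]
Theorem 1 of \cite{mardani} asserts that if $\mu_W\le\epsilon\max_t\rho_t^{-3/2}$ with $\epsilon<1$, then
\begin{equation}\label{eq:target}
|\Delta|\le(1+\epsilon)^T-1-\epsilon T.
\end{equation}
We write its hypothesis as
\begin{equation}\label{eq:hyp}
\mu_W\,\rho^{3/2}\le\epsilon .
\end{equation}
Read literally, $\rho=\min_t\rho_t$, whereas the argument in \cite{mardani} uses $\rho=\max_t\rho_t$. Our theorem and counterexamples apply to both readings.

\section{Risk Analysis}

\subsection{Orthogonal weights}
It helps to see first what the surrogate measures. If neuron $a$ is active $N_a$ times, then entry $a$ of the diagonal matrix $\prod_t(I-D_tB)$ is $(1-b_a)^{N_a}$, with $0^0=1$. Expanding this product gives
\[
n+\sum_{\cI}(-1)^{|\cI|}p_{\cI}=n-\sum_{a=1}^{\ell}\EE\big[1-(1-b_a)^{N_a}\big].
\]
The surrogate thus treats each neuron in isolation. For rows of unit norm, it is $n$ minus the expected number of neurons that are ever active. For orthogonal rows the neurons do not interact, and it equals the DOF.

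\subsection{General weights}
In general $\Delta=\EE[\delta]$, where
\[
\delta:=\sum_{\cI}(-1)^{|\cI|}\big[\tr(J_{\cI})-\tr(D_{\cI}B^{|\cI|})\big]
\]
is the error for a single input. Introduce
\[
\beta:=\max\{1,\ \max_a|1-b_a|\},\qquad s:=\max_t\big(\EE[s_t^T]\big)^{1/T}.
\]
Note that $\beta=1$ whenever all $\|W_a\|_2^2\le2$, and in particular for normalized rows. Counting closed walks gives the following estimate.

\medskip
\noindent\textbf{Lemma 1.}~\textit{For any weights and any masks,}
\[
|\delta|\le\sum_{|\cI|\ge2}\beta^{\,T-|\cI|}\prod_{t\in\cI}(\mu_Ws_t).
\]

Averaging over the input leads to the main result.

\medskip
\noindent\textbf{Theorem 1.}~\textit{Every network of Section 2 satisfies}
\begin{equation}\label{eq:main}
|\Delta|\le\sum_{k=2}^T\binom Tk\beta^{\,T-k}(\mu_Ws)^k.
\end{equation}
\textit{Hence \eqref{eq:target} holds for every $\epsilon\ge\beta^{T/2-1}\mu_Ws$. In particular, the printed hypothesis \eqref{eq:hyp} implies the printed conclusion \eqref{eq:target} whenever}
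\begin{equation}\label{eq:side}
\beta^{T/2-1}s\le\rho^{3/2}.
\end{equation}

To interpret the theorem, let $\beta=1$ and $\rho=\max_t\rho_t$. The requirement is then just $\mu_Ws\le\epsilon$, and \eqref{eq:side} holds in each of the following cases.
\begin{itemize}
\item The sparsities do not fluctuate, which is how the argument in \cite{mardani} treats them. Then $s=\rho$ is an integer, so $s\le\rho^{3/2}$.
\item The sparsities fluctuate moderately, in that $s\le C\rho$ and $\rho\ge C^2$ for some $C$.
\item The fluctuations are arbitrary, but $\rho\ge\ell^{2/3}$. Then $s\le\ell\le\rho^{3/2}$.
\end{itemize}
Likewise, for $\beta=1$ the bound \eqref{eq:target} holds if the hypothesis is imposed on the realized sparsities, since $\mu_Ws_t^{3/2}\le\epsilon$ implies $\mu_Ws_t\le\epsilon$.

\section{Exact Evaluations}

We now compute the error for some small ReLU networks, to answer three questions.

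\smallskip
\noindent\textit{Q1.~Can the side condition \eqref{eq:side} be dropped?}

\noindent\textit{Q2.~Is the path-by-path estimate of \cite{mardani} valid, at least for normalized rows?}

\noindent\textit{Q3.~Can the right side of \eqref{eq:main} be lowered?}

\smallskip
\noindent The weights are chosen by hand. The theorem of \cite{mardani} and its proof use no property of training beyond \eqref{eq:hyp}.

\subsection{Network construction}\label{sec:construct}
Given a positive definite $G$ and a vector $z^0\ne0$, take $n=\ell$, $W=G^{1/2}$, and $x=W^{-1}z^0/\|W^{-1}z^0\|_2$. Without noise, the preactivations $Wx^t$ are a fixed positive multiple of
\[
z^t=(I-GD_t)z^{t-1},
\]
where $D_t$ marks the positive entries of $z^{t-1}$. If $z^0,\dots,z^{T-1}$ have no zero entry, the masks are constant for $y$ near $x$. The expectation of any function of the masks then tends to its noiseless value as $\sigma\to0$, so strict inequalities persist for small $\sigma>0$.

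\subsection{Fluctuating sparsity}
For Q1, take $n=1$, $T=2$, $x=-1$, and $W=(2\ell)^{-1/2}\mathbf 1$ with $\ell\ge2$. Then $\beta=1$ and $\mu_W=1/(2\ell)$. Both masks equal $I$ if $y>0$, and both vanish otherwise. The probability $q$ that $y>0$ takes every value in $(0,1/2)$ as $\sigma$ varies. We have $\rho_1=\rho_2=\rho=q\ell$ and $s^2=q\ell^2$, and
\[
\Delta=q\,\tr(G^2-B^2)=q\ell(\ell-1)\mu_W^2=\mu_W^2(s^2-\rho).
\]
Choose $\epsilon=\mu_W\rho^{3/2}$, so that \eqref{eq:hyp} holds and the right side of \eqref{eq:target} is $\epsilon^2=\mu_W^2\rho^3$. For $\ell=2$ and $q=1/4$, the printed theorem would give $1/32\le1/128$. \textit{It is therefore false under both readings.}

Small $\rho$ is not the cause. For any fixed $\rho>0$, letting $\ell\to\infty$ gives $\epsilon\to0$ and $\Delta/\epsilon^2=(\ell-1)/\rho^2\to\infty$. In this family \eqref{eq:target} holds exactly when $s^2\le\rho^3+\rho$, which nearly coincides with the condition $s^2\le\rho^3$ of \eqref{eq:side}.

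\subsection{Rows of large norm}
The row norms matter for Q1 as well. Apply Section \ref{sec:construct} with $T=3$, $b>2$, and
\[
G=\begin{pmatrix}b&-1/4\\-1/4&1\end{pmatrix},\qquad z^0=(1,\,4b).
\]
Then $z^1=(1,\,1/4)$ and $z^2=(17/16-b,\,1/4)$, so $D_1=D_2=I$ and $D_3={\rm diag}(0,1)$. By identity \eqref{eq:identity} in the Appendix,
\[
\delta=\tr\big[(I-D_3G)(I-G)^2\big]-(1-b)^2=(2-b)/16.
\]
Since $\rho\le2$, hypothesis \eqref{eq:hyp} holds with $\epsilon=2^{-1/2}$, and the right side of \eqref{eq:target} is below $2$. Yet for $b=50$ we get $|\Delta|\to3$ as $\sigma\to0$. Here the sparsities become constant in the limit, so a dependence on the row norms cannot be avoided.

\subsection{Individual paths}
Turning to Q2, Lemma 4 of \cite{mardani} bounds $|\EE[\tr(J_{\cI})]-p_{\cI}|$ by a product with one factor $\sqrt r\,(r-1)\mu_W$ for each $t\in\cI$, where $r$ is the sparsity level at time $t$. For $0<\mu<1$, take
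\[
G=\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix},\qquad z^0=(1,1).
\]
Then $z^t=\mu^tz^0$ and every mask is $I$. For $|\cI|=3$ and $\sigma\to0$, the deviation tends to $\tr(G^3)-2=6\mu^2$, while the claimed bound tends to $2^{3/2}\mu^3$. The answer is thus negative. The proof in \cite{mardani} omits the products that contain both $B$ and $G-B$. Our count includes them, as walks that move at some times and stay at others.

\subsection{Sharpness}
For Q3, let $T\ge2$ and $0<\epsilon<\min\{1,2/(T-1)\}$. The matrix $G=(2+\epsilon)I_T-\epsilon\mathbf 1\mathbf 1^{\HH}$ is positive definite, with $\beta=1$ and $\mu_W=\epsilon$. Put $u_a=(\epsilon/2)^a$ and $z^0_a=u_a-\epsilon\sum_{r<a}u_r$. We claim that
\[
z^{t-1}_a=\begin{cases}
u_a-\epsilon\sum_{t\le r<a}u_r,& a\ge t,\\[2pt]
-u_a+\epsilon\sum_{a<r<t}u_r,& a<t.
\end{cases}
\]
This is true for $t=1$. If it holds for $t$, then entry $t$ equals $u_t>0$. All other entries are negative, because $\epsilon u_{a-1}=2u_a$ and $\sum_{r>a}u_r<u_a$. The update therefore subtracts $2u_t$ from entry $t$ and adds $\epsilon u_t$ to the others, which gives the formula for $t+1$.

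Thus neuron $t$ alone is active at time $t$. Sets with $|\cI|=1$ contribute nothing to $\delta$. For $|\cI|\ge2$ we have $D_{\cI}=0$ and $\tr(J_{\cI})=(-\epsilon)^{|\cI|}$. As $\sigma\to0$ we get $s\to1$, and both sides of \eqref{eq:main} tend to $(1+\epsilon)^T-1-\epsilon T$.

\section{Conclusions}
The gap between the DOF and the path sparsity surrogate is the expected total weight of the nonconstant closed walks on the neurons. Counting these walks gives the bound of \cite{mardani} with a hypothesis linear in the sparsity. It also identifies what the printed statement lacks, namely control of the row norms and of the fluctuations of the sparsity. The count ignores signs, and it remains open whether cancellations give a better estimate for trained weights.

\section{Appendix}

\subsection{Proof of Lemma 1}
Cyclicity of the trace gives $\tr(J_{\cI})=\tr(D_{i_j}G\cdots D_{i_1}G)$. Diagonal matrices commute, so $D_{\cI}B^{|\cI|}=D_{i_j}B\cdots D_{i_1}B$. Summing over $\cI$ with signs,
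\begin{equation}\label{eq:identity}
\delta=\tr\prod_t(I-D_tG)-\tr\prod_t(I-D_tB).
\end{equation}
The first trace is the sum of the weights $\prod_t[I-D_tG]_{a_ta_{t-1}}$ over all closed walks $a_0,a_1,\dots,a_T=a_0$ in $\{1,\dots,\ell\}$. The second is the contribution of the constant walks. Hence $\delta$ is the total weight of the nonconstant closed walks.

Such a walk moves ($a_t\ne a_{t-1}$) at a set $\cI$ of at least two times. It is determined by $\cI$ and the landing points $(a_t)_{t\in\cI}$, since it starts where it last lands. For the weight to be nonzero, each landing point $a_t$ must be active at time $t$, which leaves at most $\prod_{t\in\cI}s_t$ walks. Each move contributes a factor of modulus at most $\mu_W$. Each of the other $T-|\cI|$ steps contributes $1$ or $1-b_{a_t}$, of modulus at most $\beta$. Summing over $\cI$ proves the lemma. \hfill$\square$

\subsection{Proof of Theorem 1}
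H\"older's inequality with $T$ factors, of which $T-|\cI|$ equal $1$, gives $\EE\prod_{t\in\cI}s_t\le s^{|\cI|}$. Taking expectations in Lemma 1 therefore yields \eqref{eq:main}. Now let $\epsilon\ge\beta^{T/2-1}\mu_Ws$, as is the case under \eqref{eq:hyp} and \eqref{eq:side}. Since $\beta\ge1$, and $T-k\le k(T/2-1)$ for $k\ge2$,
\[
|\Delta|\le\sum_{k=2}^T\binom Tk\epsilon^k=(1+\epsilon)^T-1-\epsilon T. \tag*{$\square$}
\]

\end{document}
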